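# Distributed Inner Product Estimation with Local Randomized Measurements from $\tilde{\mathcal O}(\sqrt{3^n})$ Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the overlap of two remote $n$-qubit states from single-qubit randomized measurements. Huang, Wang and Xu proved worst-case bounds of $\mathcal O(\sqrt{5.25^n})$ copies for local Clifford sampling and $\mathcal O(\sqrt{3.804^n})$ for local Haar sampling. We first prove that the maximum Clifford fourth moment is exactly $(3/2)^n$, which answers their open question, and we bound the Haar fourth moment by $(29/24)^n$. We then remove the fourth-moment factor from the sample complexity. A nonadaptive local Haar protocol estimates the overlap of arbitrary states to error $\varepsilon$ from $\mathcal O(n^2\sqrt{3^n}/\varepsilon^2)$ copies. Local Clifford sampling achieves the same bound when each party sets its shot numbers after a pilot round, and $\mathcal O(\sqrt{3.6^n}/\varepsilon^2)$ nonadaptively. We also show that the base $\sqrt3$ is optimal for high-precision estimation of the Hilbert–Schmidt distance with Pauli measurements.

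## I. Introduction

In distributed inner product estimation (DIPE), Alice holds copies of an unknown $n$-qubit state $\rho$ and Bob holds copies of $\sigma$. They must estimate $\mathrm{Tr}[\rho\sigma]$ while communicating only classically. With unrestricted measurements in each laboratory, $\Theta(\sqrt{2^n})$ copies are necessary and sufficient at fixed accuracy [1]. Cross-platform experiments use the simpler *local randomized measurements* (LRM) of Elben *et al.* [2], in which each qubit is measured along a shared random axis. This work concerns their worst-case cost.

The closest earlier work is by Huang, Wang and Xu [3], who analyzed the estimator of [2]. Their copy bound is $\mathcal O(\sqrt{3^nB_n})$, where $3^n$ comes from shot noise and the fourth moment $B_n$ measures fluctuations between settings. They proved $B_n\le(7/4)^n$ for Clifford sampling. For Haar sampling they proved $B_n\le(4/3)^n$, sharpened to $1.26782^n$ in their appendix. They asked whether the Clifford maximum is the stabilizer value $(3/2)^n$, which underlies the $\mathcal O(\sqrt{4.5^n})$ bound of Zheng *et al.* [4] for identical product stabilizer inputs.

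For Pauli measurements a better bound follows from Grewal *et al.* [5]. Applying their Frobenius-distance estimator to pairs among $\rho$, $\sigma$ and $\mathbb I/2^n$ solves DIPE with $\tilde{\mathcal O}(2^n/\varepsilon^2)$ copies. Acharya *et al.* [6] improved the high-precision term for independent Pauli shadows, where the bound at fixed accuracy remains $\mathcal O(\sqrt{7.5^n})$.

We improve these bounds in three steps. First, an induction on rank-one operators gives the exact Clifford fourth moment and a nearly exact Haar growth rate. Second, a multilevel estimator removes the factor $\sqrt{B_n}$, provided the shot noise of each setting is under control. Third, we control that noise, either through the shot numbers or by adjusting the kernel in post-processing. Tab. I lists the results.

| Ensemble | Protocol | Scaling in $n$ | Source |
|---|---|---|---|
| Clifford | standard estimator | $\mathcal O(\sqrt{5.25^n})$ | [3] |
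| Clifford | nonadaptive | $\tilde{\mathcal O}(\sqrt{4^n})$ | from [5] |
| Haar | standard estimator | $\mathcal O(\sqrt{3.804^n})$ | [3] |
| Clifford | standard estimator | $\mathcal O(\sqrt{4.5^n})$ | **Cor. 2** |
| Haar | standard estimator | $\mathcal O(\sqrt{3.625^n})$ | **Cor. 2** |
| Clifford | nonadaptive | $\mathcal O(\sqrt{3.6^n})$ | **Thm. 3(a)** |
| Clifford | two-stage | $\mathcal O(n^2\sqrt{3^n})$ | **Thm. 3(b)** |
| Haar | nonadaptive | $\mathcal O(n^2\sqrt{3^n})$ | **Thm. 4** |

**Table I.** Copies per party sufficient for all input pairs at fixed accuracy and confidence.

The multilevel step builds on known ideas. Grewal *et al.* [5] sort single Pauli expectations by size and estimate each class from fresh samples. Acharya *et al.* [7] use Levin's work-investment strategy over whole Pauli bases to test mixedness. The telescoping sum is that of multilevel Monte Carlo [8]. Data-dependent post-processing has been used for linear estimators as dual-frame optimization [9].

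**Organization.** Sec. II fixes the framework. Sec. III states the results for DIPE, and Sec. IV treats the Hilbert–Schmidt distance. The appendices contain the proofs.

**Notation and conventions.** For $u\in\mathbb R^3$, let $P_u=u\cdot(X,Y,Z)$. The two-qubit swap is $\mathbb F$. The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $|\cdot|$ is the Euclidean norm. Variance is written $\mathbb V$. Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute, $\tilde{\mathcal O}$ hides polylogarithmic factors, and $0<\varepsilon,\delta<1$.

## II. DIPE with Local Randomized Measurements

A *setting* is a list $U=(u_1,\dots,u_n)$ of unit vectors. Measuring $P_{u_\ell}$ on each qubit $\ell$ gives an outcome $s\in\{\pm1\}^n$ with projector $\Pi_{U,s}$. The axes are independent. They are uniform on the three coordinate axes for Clifford sampling, and uniform on the sphere for Haar sampling.

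We use kernels of the form

$$f(s,t)=\prod_{\ell=1}^n\Big(c_\ell+\tfrac32s_\ell t_\ell\Big)=\langle\phi(s),\phi(t)\rangle,\qquad c_\ell\ge0,\tag{1}$$

where $\phi_S(s)=\prod_{\ell\notin S}\sqrt{c_\ell}\prod_{\ell\in S}(\sqrt{3/2}\,s_\ell)$ for $S\subseteq[n]$. The *standard kernel* of [2] has $c_\ell=1/2$. For an operator $O$, define

$$g_U(O)=\sum_s\phi(s)\,\mathrm{Tr}[O\,\Pi_{U,s}],\qquad \mu_U(O)=|g_U(O)|^2 .$$

Let $A_U(\rho,\sigma)=\mathbb E[f(s,t)^2\mid U]$, where $s$ and $t$ are independent outcomes from $\rho$ and $\sigma$. Write $A_U(\rho)=A_U(\rho,\rho)$.

For Hermitian $O$,

$$\mu_U(O)=\mathrm{Tr}\Big[\bigotimes_\ell\big(c_\ell\mathbb I+\tfrac32P_{u_\ell}\otimes P_{u_\ell}\big)\,(O\otimes O)\Big].\tag{2}$$

For the standard kernel each factor averages to $\mathbb F$, so $\mathbb E\mu_U(O)=\mathrm{Tr}[O^2]$. Put $O_\pm=\rho\pm\sigma$ and $\omega=(\rho+\sigma)/2$. Then

$$\mathrm{Tr}[\rho\sigma]=\tfrac14\big(\mathbb E\mu_U(O_+)-\mathbb E\mu_U(O_-)\big).\tag{3}$$

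The *standard estimator* averages the standard kernel over all pairs of Alice's and Bob's outcomes, using $N_M$ shots per setting. By [3, Sec. III], its variance per setting is at most

$$\frac{3^n}{N_M^2}+\frac{2(7/4)^n}{N_M}+B_{n,\mathrm E}(\rho,\sigma),\qquad B_{n,\mathrm E}(\rho,\sigma):=\mathbb E\langle g_U(\rho),g_U(\sigma)\rangle^2,\tag{4}$$

where $\mathrm E\in\{\mathrm{Cl},\mathrm H\}$ is the ensemble.

A protocol is *nonadaptive* if shared randomness fixes all settings and shot numbers before any measurement. It is *two-stage* if the settings are fixed in this way, but each party chooses its shot numbers from its own pilot data. In both cases the parties exchange data only after all measurements.

## III. Main Results

### A. Fourth moments of the standard kernel

The proof of the following theorem is in Appx. B.

**Theorem 1.** *For every $n\ge1$,*

$$\max_{\rho,\sigma}B_{n,\mathrm{Cl}}(\rho,\sigma)=\Big(\frac32\Big)^n,\qquad \max_{\rho,\sigma}B_{n,\mathrm H}(\rho,\sigma)\le\Big(\frac{29}{24}\Big)^n .$$

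Products of Bell pairs give $B_{n,\mathrm H}=(29/20)^{n/2}$ [3]. The Haar growth rate therefore lies between $1.2041$ and $1.2084$.

Substitute $B_{n,\mathrm E}\le\beta^n$ and $N_M=\lceil(3/\beta)^{n/2}\rceil$ into Eq. (4). Chebyshev's inequality then gives the following.

**Corollary 2.** *For all inputs, the standard estimator achieves error $\varepsilon$ with failure probability at most $\delta$ from $\mathcal O(\sqrt{4.5^n}/(\delta\varepsilon^2))$ copies per party under Clifford sampling, and from $\mathcal O(\sqrt{3.625^n}/(\delta\varepsilon^2))$ under Haar sampling.*

By Thm. 1, better bounds on the worst-case fourth moment can gain almost nothing more. We therefore change the estimator.

### B. DIPE with the single-qubit Clifford ensemble

The fourth moment is large because of rare settings with large $\mu_U$. Finding settings with $\mu_U\approx2^j$ may take about $2^j$ trials. However, their value is needed only to precision $2^j$, which costs about $\sqrt{A_U}/2^j$ shots each. Treating each scale separately makes the two factors cancel. Appx. A constructs an unbiased estimator on this principle, and Appx. C applies it.

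**Theorem 3.** *Under single-qubit Clifford sampling, $\mathrm{Tr}[\rho\sigma]$ can be estimated for arbitrary $\rho,\sigma$ to error $\varepsilon$, with failure probability at most $\delta$,*

*(a) by a nonadaptive protocol using $\mathcal O\big(\sqrt{3.6^n}\,\varepsilon^{-2}\log(2/\delta)\big)$ copies per party;*

*(b) by a two-stage protocol using $\mathcal O\big(n^2\sqrt{3^n}\,\varepsilon^{-2}\log(2/\delta)\big)$ copies per party.*

Part (b) uses the exact constant in Thm. 1. It takes about $(3/2)^n$ settings, each with a pilot of about $(4/3)^{n/2}$ shots, and the product is $\sqrt{3^n}$.

### C. DIPE with the single-qubit Haar ensemble

The loss in Thm. 3(a) comes from settings with $A_U\gg3^n$. For Haar sampling we can suppress these in post-processing. Unbiasedness requires only that each $c_\ell$ have conditional mean $1/2$. We lower $c_\ell$ on noisy axes and raise it on quiet ones, so that each qubit multiplies the noise bound by at most $3+\mathcal O(1/n)$. This gives our main theorem, proved in Appx. D.

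**Theorem 4.** *There is a nonadaptive protocol, in which every setting is marginally distributed as a local Haar setting, that estimates $\mathrm{Tr}[\rho\sigma]$ for arbitrary $n$-qubit states to error $\varepsilon$, with failure probability at most $\delta$, using*

$$\mathcal O\Big(\frac{n^2\sqrt{3^n}}{\varepsilon^2}\log\frac2\delta\Big)$$

*copies per party.*

The cost at fixed accuracy thus falls from about $1.950^n$ to about $1.732^n$. This is also below the $\sqrt{3.6^n}$ that Ref. [3] obtains for product inputs. The kernel optimality result of [3] is not contradicted, because it concerns a kernel that is independent of the setting and the data.

## IV. Hilbert–Schmidt Distance with Pauli Measurements

The same estimator applies to $\|\rho-\sigma\|_2$. For this task we prove a nearly matching lower bound at high precision. The proof is in Appx. E.

**Theorem 5.** *Let $0<\gamma\le2^{-n}/4000$. A two-stage Clifford protocol estimates $\|\rho-\sigma\|_2$ to error $\gamma$ with probability at least $2/3$ from $\mathcal O(\sqrt{3^n}\,\gamma^{-2}\log^2(1/\gamma))$ copies. Every protocol that measures each copy in a Pauli basis needs $\Omega(\sqrt{3^n/n}\;\gamma^{-2})$ copies, even if each basis depends on all outcomes from earlier copies.*

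## V. Conclusions

Nonadaptive single-qubit measurements solve DIPE for all inputs with $\tilde{\mathcal O}(\sqrt{3^n})$ copies, and the Clifford fourth moment is maximized by product stabilizer states. Our bounds for the new estimators are asymptotic, and we have not optimized their constants.

Two questions remain. Thm. 5 concerns the distance at high precision, so the optimal base for DIPE at fixed accuracy is still unknown. We also do not know whether nonadaptive Clifford sampling can reach $\sqrt{3^n}$.

---

# Supplemental Material

Appx. A constructs the multilevel estimator. Appx. B proves the fourth-moment bounds. Appxs. C, D and E prove Thms. 3, 4 and 5.

## Appendix A: The multilevel estimator

### 1. Estimates from one setting

We call a random variable $Y$ a *block of resolution $\eta$* for $\mu\ge0$ if $\mathbb EY=\mu$ and $\mathbb V[Y]\le2\mu\eta+\eta^2$.

**Lemma 6.** *(i) Let $h(s,t)=\langle\chi(s),\chi(t)\rangle$ for a real feature map $\chi$, and let $s,t$ be i.i.d. Two batches of $m$ samples give a block for $\mathbb Eh$ of resolution $\sqrt{\mathbb Eh^2}/m$.*

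*(ii) Fix a setting and a kernel (1). Two batches of $m_A$ shots by Alice and two batches of $m_B$ shots by Bob give a block for $\mu_U(O_\pm)$ of resolution $\sqrt{A_U(\rho)}/m_A+\sqrt{A_U(\sigma)}/m_B$. If $m_A=m_B=m$, this block also has resolution $2\sqrt{A_U(\omega)}/m$.*

*Proof.* Let $\hat g,\hat g'$ be i.i.d. random vectors with mean $g$ and covariance $\Gamma$. Then $Y=\langle\hat g,\hat g'\rangle$ has mean $|g|^2$ and variance $2g^T\Gamma g+\|\Gamma\|_2^2$. So $Y$ has resolution $\|\Gamma\|_2$.

For (i), let $\hat g$ be a batch mean of $\chi$. Then $0\preceq\Gamma\preceq\Sigma/m$, where $\Sigma=\mathbb E[\chi\chi^T]$ satisfies $\|\Sigma\|_2^2=\mathbb Eh^2$.

For (ii), let $\hat g$ be Alice's batch mean of $\phi$, plus or minus Bob's. Then $\Gamma\preceq\Sigma_\rho/m_A+\Sigma_\sigma/m_B$, and $\Sigma_\rho+\Sigma_\sigma=2\Sigma_\omega$. ∎

### 2. Combining the levels

Let $U$ be a random label, consisting of a setting and possibly auxiliary data. Let $\mu=\mu(U)\ge0$ and $R=R(U)\ge1$. Fix $\eta>0$ and an integer $J\ge1$, and put $\eta_j=2^j\eta$.

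Suppose that, given $U$, we can generate i.i.d. *level-$j$ blocks* for $\mu$ of resolution $R\eta_j$, for each $0\le j\le J$. The value of $R$ need not be known.

For $1\le j\le J$, the test $I_j$ takes $6J+1$ level-$j$ blocks. It equals $1$ if most of them exceed $5\eta_j$, and $0$ otherwise. Set $I_0=1$ and $I_{J+1}=0$.

**Algorithm 1 (one run).**

1. For each $j=0,\dots,J$, draw $2^j$ independent labels.
2. For each label at level $j$, generate $I_j$, $I_{j+1}$ and one level-$j$ block $Y$ from separate data. Record $Z_j=Y(I_j-I_{j+1})$.
3. Average the recorded values within each level. Return the sum $Z$ of these averages.

If level-$j$ blocks use batches of size $\lceil2\Lambda/\eta_j\rceil$, one run costs

$$\mathcal O\big(J2^J+J^2\Lambda/\eta\big)\tag{A1}$$

shots per party.

**Lemma 7.** *The output satisfies $\mathbb EZ=\mathbb E\mu$ and*

$$\mathbb V[Z]=\mathcal O\Big(\eta^2+\eta\,\mathbb E\mu+2^{-J}\mathbb E\mu^2+2^J\eta^2\,\mathbb E[R^2\mathbf 1_{R>1}]\Big).$$

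*Proof.* We have $\mathbb E[Z_j\mid U]=\mu\,(\mathbb E[I_j\mid U]-\mathbb E[I_{j+1}\mid U])$. The sum over $j$ telescopes to $\mu$, so $Z$ is unbiased.

By Chebyshev's inequality, if $\mu\ge20R\eta_j$, a level-$j$ block is at most $5\eta_j$ with probability at most $41/225$. If $R=1$ and $\mu\le\eta_j$, it exceeds $5\eta_j$ with probability at most $3/16$. Both numbers are below $1/4$, and $e^{-(6J+1)/8}\le2^{-J}$. Hoeffding's inequality gives

$$\mu\ge20R\eta_j\ \Rightarrow\ \mathbb P(I_j=0\mid U)\le2^{-J},$$

$$R=1,\ \mu\le\eta_j\ \Rightarrow\ \mathbb P(I_j=1\mid U)\le2^{-J}.$$

Let $\pi_j=\mathbb P(I_j\ne I_{j+1}\mid U)$. Since $\mathbb E[Y^2\mid U]\le(\mu+R\eta_j)^2$,

$$\mathbb V[Z]\le\mathbb E\sum_{j=0}^J2^{-j}(\mu+R\eta_j)^2\pi_j .$$

Fix $U$. The terms with $\pi_j\le2\cdot2^{-J}$ sum to at most $8(2^{-J}\mu^2+R^2\eta^2)$. By the two implications, every other term is of one of the following kinds.

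- $R=1$, $j=0$ and $\mu<40\eta$. The term is at most $(41\eta)^2$.
- $R=1$, $0<j<J$ and $\eta_j<\mu<40\eta_j$. The term is at most $82\eta\mu$, and at most six indices $j$ qualify.
- $R=1$, $j=J$ and $\mu>\eta_J$. The term is at most $4\cdot2^{-J}\mu^2$.
- $R>1$, $j<J$ and $\mu<40R\eta_j$. These terms sum to at most $41^2\,2^J\eta^2R^2$.
- $R>1$ and $j=J$. The term is at most $2(2^{-J}\mu^2+2^J\eta^2R^2)$.

Summing and averaging over $U$ proves the bound. ∎

By Eq. (3), it suffices for DIPE to construct runs for $O_\pm$ with $\mathbb V[Z]=\mathcal O(1)$. One then averages $\mathcal O(\varepsilon^{-2})$ runs and takes the median of $\mathcal O(\log(2/\delta))$ such averages.

## Appendix B: Fourth moments

### 1. A bound for all operators

For $u$ uniform on the sphere and real symmetric matrices $S,S'$, the spherical fourth moments give

$$\mathrm{Cov}(u^TSu,\,u^TS'u)=\tfrac2{15}\big(\mathrm{Tr}[SS']-\tfrac13\mathrm{Tr}S\,\mathrm{Tr}S'\big).\tag{B1}$$

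Thm. 4 needs a larger class of kernels. Let $(\mathcal F_k)$ be a filtration such that the Haar axis $u_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. We call the kernel (1) *adapted* if

$$c_k=\tfrac34\big(1-u_k^TT_ku_k\big),\tag{B2}$$

where $T_k$ is an $\mathcal F_{k-1}$-measurable real positive semidefinite $3\times3$ matrix of trace one. By Eq. (B1),

$$0\le c_k\le\tfrac34,\qquad\mathbb E[c_k\mid\mathcal F_{k-1}]=\tfrac12,\qquad\mathbb V[c_k\mid\mathcal F_{k-1}]\le\tfrac1{20}.\tag{B3}$$

Averaging the factors of Eq. (2) from last to first shows that Eq. (3) holds for every adapted kernel.

**Proposition 8.** *Every operator $O$, Hermitian or not, satisfies $\mathbb E\mu_U(O)^2\le\beta^n\|O\|_1^4$, where*

- *$\beta=3/2$ for the standard kernel under Clifford sampling;*
- *$\beta=29/24$ for the standard kernel under Haar sampling;*
- *$\beta=163/120$ for any adapted kernel.*

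*Proof of Thm. 1.* Cauchy–Schwarz gives $B_{n,\mathrm E}\le\mathbb E[\mu_U(\rho)\mu_U(\sigma)]\le\beta^n$. For $\rho=\sigma=|0\rangle\langle0|^{\otimes n}$ under Clifford sampling, each qubit contributes $\frac13\cdot4+\frac23\cdot\frac14=\frac32$. ∎

The rest of this appendix proves Prop. 8.

### 2. The induction step

The map $O\mapsto(\mathbb E|g_U(O)|^4)^{1/4}$ is a seminorm. By the singular value decomposition, it suffices to treat $O=|a\rangle\langle b|$ with unit vectors $a,b$. We use induction on $n$, the case $n=0$ being trivial.

Let $g$ be the map $g_U$ on the first $n-1$ qubits, divided by $\beta^{(n-1)/4}$. For scalar random variables, let $\|\cdot\|$ and $(\cdot,\cdot)$ be the $L^2$ norm and inner product. Define the nonnegative random variables

$$x_0=|g(\mathrm{Tr}_nO)|^2,\qquad x_u=\big|g\big(\mathrm{Tr}_n[O(\mathbb I\otimes P_u)]\big)\big|^2 .$$

Since $\mu_U(O)=\beta^{(n-1)/2}(c_nx_0+\frac32x_{u_n})$, we must show

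$$Q:=\mathbb E(2c_nx_0+3x_{u_n})^2\le4\beta .$$

Let $r,r'$ be the Bloch vectors of the last qubit in the states $a,b$. Put

$$t_u=(r\cdot u)(r'\cdot u),\qquad q_u=\sqrt{(1-(r\cdot u)^2)(1-(r'\cdot u)^2)}\le1-|t_u| .$$

**Lemma 9.** *Under the induction hypothesis, every orthonormal frame $(u,v,w)$ satisfies*

$$\|x_0+x_u\|\le1+t_u,\quad\|x_v+x_w\|\le1-t_u,\quad\|x_0-x_u\|\le q_u,\quad\|x_v-x_w\|\le q_u .$$

*Moreover, the average of $\|x_v-x_w\|^2$ over rotations of the frame about $u$ is at most $q_u^2/2$.*

*Proof.* Expand the last qubit in an eigenbasis of $P_u$, with phases chosen so that $P_v$ acts as $X$. Write $a=\sum_ia_i\otimes|i\rangle$ and $b=\sum_ib_i\otimes|i\rangle$. Then $|a_i|^2=(1\pm r\cdot u)/2$ and $|b_i|^2=(1\pm r'\cdot u)/2$.

Let $g_{ij}=g(|a_i\rangle\langle b_j|)$. The induction hypothesis gives $\big\||g_{ij}|^2\big\|\le|a_i|^2|b_j|^2$. Also

$$x_0=|g_{00}+g_{11}|^2,\quad x_u=|g_{00}-g_{11}|^2,\quad x_v=|g_{01}+g_{10}|^2,\quad x_w=|g_{01}-g_{10}|^2 .$$

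Thus $x_0+x_u=2|g_{00}|^2+2|g_{11}|^2$ and $x_v+x_w=2|g_{01}|^2+2|g_{10}|^2$. The triangle inequality gives the first two bounds.

The two differences are the real parts of $4\langle g_{00},g_{11}\rangle$ and $4\langle g_{01},g_{10}\rangle$. By Cauchy–Schwarz, each of these complex variables has norm at most $4|a_0||a_1||b_0||b_1|=q_u$. A rotation by $\theta$ about $u$ multiplies the second one by $e^{\pm2i\theta}$, which gives the last claim. ∎

### 3. Clifford sampling

Let $i,j,k$ denote the three coordinate axes in any order. We have $\sum_i|t_i|\le|r||r'|\le1$ and

$$Q=\|x_0\|^2+2\Big(x_0,\sum_ix_i\Big)+3\sum_i\|x_i\|^2 .$$

Put $\alpha=\|x_0\|$ and $\lambda=\big(\sum_{i:t_i>0}t_i^2\big)^{1/2}$. We prove $Q\le6$ in three cases.

*Case 1: $\alpha\ge\lambda$.* Expanding the squares verifies

$$Q=\sum_i\Big(\|x_0+x_i\|^2+\tfrac12\|x_j+x_k\|^2+\tfrac12\|x_j-x_k\|^2\Big)-2\alpha^2 .$$

By Lem. 9, the $i$th summand is at most $2+2t_i^2$ if $t_i>0$. Otherwise it is at most $2+2t_i+2t_i^2\le2$. Hence $Q\le6+2\lambda^2-2\alpha^2\le6$.

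*Case 2: $\alpha<\lambda$ and all $t_i$ are positive.* Then $\lambda\le\sum_it_i\le1$. Summing the bounds on $x_j\pm x_k$ over $i$ gives

$$\Big\|\sum_ix_i\Big\|\le\tfrac12(3-\lambda),\qquad\sum_i\|x_i\|^2\le\tfrac12\sum_i(1-t_i)^2\le\tfrac12(3-2\lambda+\lambda^2).$$

Hence $Q\le\lambda^2+\lambda(3-\lambda)+\frac32(3-2\lambda+\lambda^2)=\frac92+\frac32\lambda^2\le6$.

*Case 3: $\alpha<\lambda$ and one or two $t_i$ are positive.* Let $t=t_i$ be the largest, so $\alpha<\sqrt2\,t$. Write

$$Q=\tfrac32\sum_\pm\big(\|x_0\pm x_i\|^2+\|x_j\pm x_k\|^2\big)+2\big(x_0,\,(x_i-x_0)+(x_j+x_k)\big).$$

Lem. 9 gives

$$Q\le\tfrac32\big((1+t)^2+3(1-t)^2\big)+4\alpha(1-t)=6-(6t-4\alpha)(1-t)\le6,$$

because $4\sqrt2<6$. This proves the Clifford case.

### 4. Haar sampling

Write $x_u=u^TMu$, where $M$ is a random real positive semidefinite matrix. Put

$$y=\tfrac13\mathrm{Tr}M,\qquad W=x_0+3y,\qquad\zeta=\mathbb E_u\|x_u-y\|^2 .$$

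Every frame satisfies $x_u+x_v+x_w=3y$. Lem. 9 therefore gives $\|W\|\le2$ and $\|x_0\|\le1$. For the standard kernel, $Q$ equals $Q_0:=\|W\|^2+9\zeta$.

Let $L=|r||r'|\le1$, $\bar t=\mathbb E_ut_u$ and $\tau=\mathbb V_u[t_u]$. Then $|\bar t|\le L/3$, and Eq. (B1) gives

$$\tau=\frac{L^2}{15}+\frac{(r\cdot r')^2}{45}\le\frac{4L^2}{45},$$

$$\mathbb E_uq_u^2=1-\frac{|r|^2+|r'|^2}3+\bar t^{\,2}+\tau\le1-\frac{2L}3+\frac{L^2}5 .$$

For fixed $M$ and a uniformly random frame, $x_u,x_v,x_w$ are exchangeable with constant sum. Hence the frame average of $\|x_v-x_w\|^2$ is $3\zeta$. The last claim of Lem. 9 yields $\zeta\le\frac16\mathbb E_uq_u^2$.

If $\zeta<\tau$, then $Q_0\le4+\frac45<\frac{29}6$.

Otherwise put $d=\zeta-\tau\ge0$. Squaring the first two bounds of Lem. 9 and averaging over $u$ gives

$$\|x_0+y\|^2+d\le(1+\bar t)^2,\qquad\|2y\|^2+d\le(1-\bar t)^2 .$$

Apply the triangle inequality in $\mathbb R^2$ to $(\|x_0+y\|,\sqrt d)$ and $(\|2y\|,\sqrt d)$. It gives $\|W\|^2+4d\le4$. Therefore

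$$Q_0\le4+4\tau+5\zeta\le\frac{29}6-\frac59L+\frac{47}{90}L^2\le\frac{29}6 .$$

This proves the case $\beta=29/24$.

### 5. Adapted kernels

The bound $Q_0\le29/6$ used only Lem. 9, so it still holds. Conditionally on $\mathcal F_{n-1}$, Eq. (B1) gives

$$\mathrm{Cov}(c_n,x_{u_n})=\tfrac1{10}\big(y-\mathrm{Tr}[T_nM]\big)\le\tfrac1{10}y .$$

Expand $Q$ around $c_n=1/2$, and use Eq. (B3) and $x_0\ge0$:

$$Q-Q_0\le\mathbb E\big[\tfrac15x_0^2+\tfrac65x_0y\big]=\tfrac15\big(2(x_0,W)-\|x_0\|^2\big)\le\tfrac15\big(4\|x_0\|-\|x_0\|^2\big)\le\tfrac35 .$$

Thus $Q\le\frac{29}6+\frac35=4\cdot\frac{163}{120}$. This completes the proof of Prop. 8. ∎

## Appendix C: DIPE with the single-qubit Clifford ensemble

In this appendix we use the standard kernel, $\eta=1$ and $J=\lceil n\log_2(3/2)\rceil$. Since $\|O_\pm\|_1\le2$, Prop. 8 shows that the first three terms in Lem. 7 are $\mathcal O(1)$.

### 1. Moments of the shot noise

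**Lemma 10.** *For all states, $\mathbb EA_U(\rho,\sigma)\le3^n$ and $\mathbb EA_U(\rho,\sigma)^4\le(891/8)^n$.*

*Proof.* For $p\in\{1,4\}$, let $b^p=\frac13 4^p+\frac23(5/2)^p$. We show by induction that $A_U$ has $L^p$ norm at most $b^n$.

Write $U=(U',i)$. Let the last qubit give outcomes $x,x'$ with probabilities $p_x,p'_{x'}$, leaving conditional states $\rho_x,\sigma_{x'}$. Then

$$A_{(U',i)}(\rho,\sigma)=\sum_{x,x'=\pm1}\big(\tfrac52+\tfrac32xx'\big)p_xp'_{x'}\,A_{U'}(\rho_x,\sigma_{x'}).$$

All coefficients are nonnegative. By Minkowski's inequality, the $L^p$ norm over $U'$ is at most $(\frac52+\frac32t_i)b^{n-1}$. Here $t_i$ is the product of the $i$th Bloch coordinates of the two last qubits, so $\sum_i|t_i|\le1$.

On this set, the convex function $\frac13\sum_i(\frac52+\frac32t_i)^p$ is maximized at the vertex $(1,0,0)$. Its value there is $b^p$. ∎

### 2. Proof of Thm. 3(a)

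Let $\Lambda^8=2^J(891/8)^n$, and use batches of size $\lceil2\Lambda/\eta_j\rceil$ for level-$j$ blocks. By Lem. 6 we may take $R=\max\{1,\sqrt{A_U(\omega)}/\Lambda\}$. By Lem. 10,

$$\mathbb E[R^2\mathbf 1_{R>1}]\le\mathbb EA_U(\omega)^4/\Lambda^8\le2^{-J}.$$

So $\mathbb V[Z]=\mathcal O(1)$. By Eq. (A1), a run costs $\mathcal O(n^2(2673/16)^{n/8})$ shots. This is $\mathcal O(\sqrt{3.6^n})$, because $2673/16=167.0625<3.6^4$. ∎

### 3. Proof of Thm. 3(b)

*The pilot.* Fix $U$ and write $A=A_U(\rho)$. The kernel $f^2$ has feature map $\phi\otimes\phi$, and $\mathbb Ef^4\le4^nA$. With batches of size $\lceil20(4/3)^{n/2}\rceil$, Lem. 6(i) gives Alice a block for $A$ of resolution

$$\sqrt{3^nA}/20\le(A+3^n)/40 .$$

By Chebyshev's inequality, this block is within $(A+3^n)/2$ of $A$ with probability above $3/4$. The median $Y$ of $\mathcal O(n)$ blocks is within this distance except with probability $3^{-n}/200$. In that case $\hat A_U=2\max\{Y,0\}+3^n$ satisfies

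$$A\le\hat A_U\le3A+2\cdot3^n .$$

Bob does the same for $\sigma$.

The pilot is performed once for each distinct setting that is drawn. For the analysis, imagine it performed beforehand for all $3^n$ settings. All pilots succeed with probability at least $0.99$. We condition on such pilot outcomes.

*The main stage.* Alice uses batches of size $\lceil2\hat A_U^{1/2}/\eta_j\rceil$, and Bob uses his own estimate in the same way. By Lem. 6(ii) we may take $R=1$, so $\mathbb V[Z]=\mathcal O(1)$.

Lem. 10 gives $\mathbb E\hat A_U^{1/2}\le\sqrt{5\cdot3^n}$. By Eq. (A1), the expected cost of a run is $\mathcal O(n^2\sqrt{3^n})$. Its pilots cost $\mathcal O(n2^J(4/3)^{n/2})=\mathcal O(n\sqrt{3^n})$.

Average $\mathcal O(\varepsilon^{-2})$ runs, and let a party abort if its total cost would exceed $100$ times the bound on its expectation. This procedure has a deterministic copy budget, and by Markov's and Chebyshev's inequalities it succeeds with probability at least $0.9$. The median of $\mathcal O(\log(2/\delta))$ independent repetitions proves the claim. ∎

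## Appendix D: DIPE with the single-qubit Haar ensemble

A label now consists of a Haar setting and its own pilot data. These determine an adapted kernel. Let $f_k$ be the product of the first $k$ factors in Eq. (1). For independent outcomes $s,t$ from $\omega$, with the label fixed, put

$$A_k=\mathbb E_{s,t}f_k(s,t)^2,\qquad D_k=\prod_{\ell\le k}\big(c_\ell+\tfrac32\big),\qquad a_k=\Big(3+\frac9{4n}\Big)^k .$$

Then $|f_k|\le D_k$, $A_0=1$, $A_n=A_U(\omega)$ and $a_n\le e^{3/4}3^n$. Our aim is to keep $A_k\le a_k$.

### 1. Equalizing the shot noise

Measure the first $k$ qubits along $(u_1,\dots,u_{k-1},v)$. Define the real symmetric matrix $G_k$ by

$$v^TG_kv=\mathbb E_{s,t}\big[f_{k-1}(s,t)^2s_kt_k\big]=\mathrm{Tr}\big[(\mathcal M\otimes P_v\otimes P_v)(\omega\otimes\omega)\big].\tag{D1}$$

Here $\mathcal M=\bigotimes_{\ell<k}(c_\ell\mathbb I+\frac32P_{u_\ell}\otimes P_{u_\ell})^2\succeq0$, and $P_v\otimes P_v$ acts on the two copies of qubit $k$.

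The kernel in Eq. (D1) is positive semidefinite, so $G_k\succeq0$. Since $\sum_iP_i\otimes P_i=2\mathbb F-\mathbb I\preceq\mathbb I$, we have $\mathrm{Tr}\,G_k\le A_{k-1}$. Expanding the last factor of $f_k^2$ gives

$$A_k=\big(c_k^2+\tfrac94\big)A_{k-1}+3c_k\,u_k^TG_ku_k .\tag{D2}$$

**Lemma 11.** *If $A_{k-1}\le a_{k-1}$ and $G_k\preceq a_{k-1}(T_k+\mathbb I/n)$, then $A_k\le a_k$ for every axis $u_k$.*

*Proof.* Let $z=u_k^TT_ku_k$, so that $c_k=\frac34(1-z)$. Then

$$c_k^2+\tfrac94+3c_kz=3-\tfrac{27}{16}\big(z-\tfrac13\big)^2\le3 .$$

The error term in Eq. (D2) is at most $3c_ka_{k-1}/n\le9a_{k-1}/(4n)$. ∎

### 2. The nonadaptive pilot

Take the six directions $e_i$ and $(e_i+e_j)/\sqrt2$, $i<j$, rotated by an independent Haar-random rotation. The six values $v^TG_kv$ determine $G_k$ through a linear map of bounded norm.

Pilot step $k$ uses, for each of these $v$, the setting $(u_1,\dots,u_{k-1},v)$ completed by fresh Haar axes. In each such setting both parties take $\mathcal O(n)$ batches of size

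$$m=\big\lceil Cn^2(2.2/\sqrt3)^n\big\rceil,$$

where $C$ is a large constant. Choosing Alice's or Bob's outcome by a fair coin gives a sample from $\omega$. These settings are marginally local Haar. Neither they nor the shot numbers depend on any outcome.

The kernel is computed afterwards, for $k=1,\dots,n$ in order. Let $\kappa$ be the first $k$ with $D_k>2^k\,1.1^n$, and let $\kappa=\infty$ if there is none.

- If $k\le\kappa$, estimate each of the six values in Eq. (D1) by a median of blocks from Lem. 6(i), obtaining $\hat G_k$. Let $T'$ be the Hilbert–Schmidt projection of $\hat G_k/a_{k-1}$ onto the convex set $\{T\succeq0:\mathrm{Tr}\,T\le1\}$. Set $T_k=T'+\frac13(1-\mathrm{Tr}\,T')\mathbb I$.
- If $k>\kappa$, set $T_k=\mathbb I/3$, which gives $c_k=1/2$.

Let $\mathcal F_{k-1}$ be generated by $u_1,\dots,u_{k-1}$ and pilot steps $1,\dots,k$. The axis $u_k$ is independent of it. The kernel is therefore adapted, whether or not the pilot estimates are accurate.

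**Lemma 12.** $\mathbb E[A_n\mathbf 1_{A_n>a_n}]\le2a_n\,1.36^{-n}$.

*Proof.* We treat pilot errors and the event $\kappa<n$ separately.

*Pilot errors.* Suppose $k\le\kappa$ and $A_{k-1}\le a_{k-1}$. The kernel in Eq. (D1) has mean at most $a_{k-1}$ and second moment at most $D_{k-1}^2a_{k-1}$. We have $D_{k-1}\le2^{k-1}1.1^n$ and $a_{k-1}\ge3^{k-1}$. So each block has resolution at most $a_{k-1}/(Cn^2)$, and standard deviation at most $\sqrt{3/C}\,a_{k-1}/n$.

For large $C$, the medians give $\|\hat G_k-G_k\|_2\le a_{k-1}/n$ except with probability $10^{-n}/n$. The matrix $G_k/a_{k-1}$ lies in the convex set above, so projection does not increase the error. Since $T_k\succeq T'$, Lem. 11 then gives $A_k\le a_k$.

Let $\mathcal B$ be the event that $A_k>a_k$ for some $k\le\min\{\kappa,n\}$. We have shown $\mathbb P(\mathcal B)\le10^{-n}$. Since $A_n\le(9/4)^{2n}$ always holds, $\mathbb E[A_n\mathbf 1_{\mathcal B}]\le1$.

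*The event $\kappa<n$.* Outside $\mathcal B$, the inequality $A_n>a_n$ requires $\kappa<n$. For $k>\kappa$, Eq. (D2) gives

$$\mathbb E[A_k\mid\mathcal F_{k-1}]=\tfrac52A_{k-1}+\tfrac12\mathrm{Tr}\,G_k\le3A_{k-1}.$$

Hence the event $\{\kappa<n,\ A_\kappa\le a_\kappa\}$ contributes at most $a_n\mathbb P(\kappa<n)$.

Write $D_k/2^k=\prod_{\ell\le k}(1+\xi_\ell)$ with $\xi_\ell=(c_\ell-\frac12)/2$. By Eq. (B3), this is a positive martingale, $\xi_\ell\le1/8$, and $\mathbb E[\xi_\ell^2\mid\mathcal F_{\ell-1}]\le1/80$. Using $e^z\le1+z+(e-2)z^2$ for $z\le1$, we obtain

$$\mathbb E[(1+\xi_\ell)^8\mid\mathcal F_{\ell-1}]\le\mathbb E[e^{8\xi_\ell}\mid\mathcal F_{\ell-1}]\le1+\tfrac45(e-2)<1.575 .$$

Doob's maximal inequality gives $\mathbb P(\kappa<n)\le(1.575/1.1^8)^n\le1.36^{-n}$. Adding the two contributions proves the lemma, since $1\le a_n1.36^{-n}$. ∎

### 3. Proof of Thm. 4

Run Alg. 1 with $\eta=1$, $J=\lceil n\log_21.36\rceil$ and $\Lambda=\sqrt{a_n}$. Level-$j$ blocks use fresh batches of size $\lceil2\Lambda/\eta_j\rceil$ and the adapted kernel of their label. All measurements are thus fixed in advance.

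Since $163/120<1.36$, Prop. 8 gives $2^{-J}\mathbb E\mu_U(O_\pm)^2\le16$. By Lem. 6 we may take $R^2=\max\{1,A_n/a_n\}$. Lem. 12 then gives $2^J\mathbb E[R^2\mathbf 1_{R>1}]\le4$. By Lem. 7, a run is unbiased for $\mathrm{Tr}[O_\pm^2]$ and has variance $\mathcal O(1)$.

By Eq. (A1), its blocks cost $\mathcal O(n^2\sqrt{3^n})$ shots. Its pilots cost

$$\mathcal O(2^Jn^2m)=\mathcal O\big(n^4(2.992/\sqrt3)^n\big)=\mathcal O(\sqrt{3^n}).$$

Eq. (3) and a median of means complete the proof. ∎

## Appendix E: Hilbert–Schmidt distance with Pauli measurements

### 1. The upper bound in Thm. 5

Use the standard kernel. For Hermitian $O$, and an outcome $s$ drawn from any state, we have

$$\mathbb E\langle\phi(s),g_U(O)\rangle^2=\mathbb E\Big(\mathrm{Tr}\Big[O\bigotimes_\ell\tfrac12(\mathbb I+3s_\ell P_{u_\ell})\Big]\Big)^2\le\Big(1+\frac1{\sqrt2}\Big)^n\|O\|_2^2 .\tag{E1}$$

This exponent for Pauli shadows is reported in [10]. We include a short proof.

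Let $O_0=\mathrm{Tr}_nO$ and $O_u=\mathrm{Tr}_n[O(\mathbb I\otimes P_u)]$. Put $a=\|O_0\|_2$ and $b=(\sum_{i=1}^3\|O_{e_i}\|_2^2)^{1/2}$, so $a^2+b^2=2\|O\|_2^2$. Condition on the last axis and outcome, and apply Eq. (E1) inductively to the remaining qubits. The induction closes because $|\mathbb E[s_nu_n]|\le1/3$, and hence

$$\mathbb E\big\|\tfrac12O_0+\tfrac32s_nO_{u_n}\big\|_2^2\le\tfrac14(a^2+2ab+3b^2)\le\tfrac{2+\sqrt2}4(a^2+b^2).$$

Now put $h=\|O_-\|_2^2$. The quantity $\mu_U(O_-)$ is the difference of the means of $\langle\phi(s),g_U(O_-)\rangle$ under $\rho$ and $\sigma$. Since $1+1/\sqrt2<\sqrt3$, Jensen's inequality and Eq. (E1) give $\mathbb E\mu_U(O_-)^2\le4\sqrt{3^n}\,h$.

Use the protocol of Appx. C3 with $\eta=\gamma^2$ and $J=\lceil\log_2(\sqrt{3^n}/\gamma^2)\rceil=\mathcal O(\log(1/\gamma))$. Lem. 7 gives $\mathbb V[Z]=\mathcal O(\gamma^4+\gamma^2h)$. With high constant probability, an average $\hat h$ of $\mathcal O(1)$ runs satisfies $|\hat h-h|\le\gamma\max\{\gamma,\sqrt h\}$. Then $\max\{\hat h,0\}^{1/2}$ is within $\gamma$ of $\sqrt h$.

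The blocks cost $\mathcal O(J^2\sqrt{3^n}/\gamma^2)$. There are only $3^n$ distinct settings, so the pilots cost $\mathcal O(n2^n\sqrt{3^n})$, which is smaller. ∎

### 2. The lower bound in Thm. 5

We bound the relative entropy through posterior means, following [11]; see [7] for a related adaptive bound at the maximally mixed state. We use two published inequalities.

- *Brascamp–Lieb* [12]. A probability density proportional to $e^{-|\theta|^2/2}L(\theta)$, with $L$ log-concave, has covariance at most $\mathbb I$.
- *Pinelis* [13, Thm. 3.4]. Let $M_t$ be a Euclidean martingale with $M_0=0$. Suppose its increments have norm at most $b$, and their conditional second moments sum to at most $v$. Then $\mathbb P(|M_t|\ge x)\le2\exp\big(-x^2/(2v+2bx/3)\big)$.

**The hard instance.** Let $e=(1,1,1)/\sqrt3$, and complete it to an orthonormal frame $(e,e',e'')$. Define

$$\psi=\tfrac12(\mathbb I+P_e),\qquad V_0=\tfrac12\mathbb I+P_e,\qquad V_1=P_{e'}/\sqrt8,\qquad V_2=P_{e''}/\sqrt8 .$$

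The $V_i$ are orthogonal, with squared norms $5/2$, $1/4$ and $1/4$. For $a\in\{0,1,2\}^n\setminus\{0^n\}$, the operator $V_a=\bigotimes_\ell V_{a_\ell}$ is traceless. Put

$$\sigma=\tfrac12\psi^{\otimes n}+\tfrac12\,\mathbb I/2^n,\qquad\Delta_\theta=\lambda\sum_a\theta_aV_a,\qquad\lambda^2=\frac{(100\gamma)^2}{3^n-2.5^n}=\mathcal O(\gamma^2/3^n).$$

For standard Gaussian $\theta$, the variable $S=\|\Delta_\theta\|_2^2/(100\gamma)^2$ has mean one and satisfies $\mathbb Ee^{-zS}\le(1+2z)^{-1/2}$. Taking $z=1/(2x)$ gives $\mathbb P(S\le x)\le1.65\sqrt x$.

Our prior is this Gaussian conditioned on the symmetric convex set $\{\|\Delta_\theta\|_2\le1000\gamma\}$, which has probability at least $0.99$. Under the prior, $\|\Delta_\theta\|_2>2\gamma$ with probability at least $0.96$. Since $1000\gamma\le2^{-n}/4$, the operator $\rho_\theta=\sigma+\Delta_\theta$ is a state, and $\rho_\theta\succeq\sigma/2$.

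A successful protocol distinguishes $\rho=\sigma$ from $\rho=\rho_\theta$ with random $\theta$. The two transcript laws have total variation distance at least $\frac23\cdot0.96-\frac13>0.3$. By Pinsker's inequality their relative entropy is $\Omega(1)$. Bob's state is the same in both cases, so we treat his outcomes as internal randomness.

**One measurement.** For a Pauli setting $U$, define

$$p_U(s)=\mathrm{Tr}[\sigma\Pi_{U,s}],\qquad z_{U,s}=\big(\mathrm{Tr}[V_a\Pi_{U,s}]\big)_a,\qquad K_U=\sum_s\frac{z_{U,s}z_{U,s}^T}{p_U(s)} .$$

Consider first one qubit in state $\psi$, with all three $V_i$ included. In each Pauli basis,

$$p_\pm=\tfrac12\big(1\pm\tfrac1{\sqrt3}\big),\qquad|z_\pm|^2=\tfrac23\pm\tfrac1{\sqrt3}=2p_\pm^2,\qquad z_+\cdot z_-=-\tfrac16=-p_+p_- .$$

The one-qubit matrix therefore has squared norm $4p_+^2+4p_-^2+2p_+p_-=3$. Now take tensor products, delete the coordinate $0^n$, and use $\sigma\succeq\psi^{\otimes n}/2$. This gives

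$$\|K_U\|_2\le2\sqrt{3^n},\qquad|z_{U,s}|\le2\sqrt{2^n}\,p_U(s).\tag{E2}$$

**The adaptive transcript.** Suppose Alice measures $N$ copies, and work under the mixture. Let $m_t$ and $\Gamma_t$ be the posterior mean and covariance of $\theta$ after $t$ copies. By symmetry, $m_0=0$. Each likelihood factor is positive and affine in $\theta$, so Brascamp–Lieb gives $\Gamma_t\preceq\mathbb I$.

If copy $t$ is measured in setting $U$, its predictive law and the resulting update are

$$q(s)=p_U(s)+\lambda\,m_{t-1}\cdot z_{U,s}\ge\tfrac12p_U(s),\qquad m_t-m_{t-1}=\frac{\lambda\Gamma_{t-1}z_{U,s}}{q(s)} .$$

For each fixed setting $U'$, the process $K_{U'}^{1/2}m_t$ is a martingale. By Eq. (E2), its increments have squared norm at most $32\lambda^22^n\sqrt{3^n}$. Their conditional second moments are at most

$$2\lambda^2\,\mathrm{Tr}[K_{U'}\Gamma_{t-1}K_U\Gamma_{t-1}]\le8\lambda^23^n .$$

Apply Pinelis's inequality, take a union bound over the $3^n$ settings, and integrate the tail. For every $t\le N$,

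$$\mathbb E\max_{U'}m_t^TK_{U'}m_t=\mathcal O\big(nN\lambda^23^n+n^2\lambda^22^n\sqrt{3^n}\big).$$

At step $t$, the $\chi^2$ divergence of $q$ from $p_U$ equals $\lambda^2m_{t-1}^TK_Um_{t-1}$, and it bounds the relative entropy of that step. Put $x=N\lambda^2\sqrt{n3^n}$. By the chain rule, the relative entropy of the transcripts is

$$\mathcal O\big(x^2+x\,n^{3/2}2^n\lambda^2\big)=\mathcal O(x^2+x),$$

where we used $\lambda^2=\mathcal O(3^{-n})$. Hence $x=\Omega(1)$, that is, $N=\Omega(\sqrt{3^n/n}\;\gamma^{-2})$. ∎
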